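# Trusted Secret Single-Qubit Operations Remove the Error Floor of Adversarial Shadow Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow tomography estimates $M$ observables from identical copies of an unknown $N$-qubit state. If an adversary who knows the measurements corrupts a $\gamma$-fraction of the outcomes, non-adaptive single-copy algorithms have an error floor that no number of copies can lower. Calibration removes noise-induced bias, but its standard guarantees need noise that is stationary, memoryless and independent of the measurement circuit.

We remove the floor without these noise assumptions, provided that the learner can prepare $|0\rangle$ and apply one layer of single-qubit Clifford gates, both exactly and in secret. All entangling gates and measurements are left to an adversarial device with unlimited quantum memory. If the device errs on at most a $\gamma<3/4$ fraction of the rounds, then

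$$n=O\!\left(\frac{\max_i\|O_i\|_{\rm HS}^2\,\log(2M/\delta)}{(3/4-\gamma)^2\,\varepsilon^2}\right)$$

copies give error $\varepsilon$ with probability $1-\delta$, however small $\varepsilon$ is. For fixed $\gamma$, this is the rate of noiseless classical shadows. With no promise on the device, each answer is still either accurate or withheld, with probability $1-\delta$. The threshold $3/4$ is sharp in this model. The same data give rank-$r$ tomography at the optimal noiseless non-adaptive single-copy rate.

The main ingredient is a fixed Clifford circuit with $O(N\log^2N)$ gates, programmed by single-qubit input states. On average over the learner's secrets, every fault in this circuit damps a given Pauli expectation by exactly the same factor for all programs.

## 1 Introduction

Many quantum experiments end by estimating a list of expectation values. Shadow tomography [Aar18] asks how many copies of the state this takes. The classical shadows protocol [HKP20] measures each copy in a random basis. It estimates $M$ observables of squared Hilbert–Schmidt norm at most $B$ from $O(B\log M/\varepsilon^2)$ copies. In particular, the cost of estimating a fidelity does not grow with the system.

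The random bases require entangling circuits, which are noisy. One response is to calibrate the noise on a known state and invert it [CYZF21]. This reaches any precision if the noise is the same for every circuit and every shot. When the noise depends on the circuit, calibration can create an exponentially large bias [BHRK25].

A second response is to treat the noise as an adversary. Aliakbarpour, Braverman, Chia, Lin, Liu, Oufkir and Shen [ABC+25] let an adversary rewrite a $\gamma$-fraction of the outcomes. They show that a truncated mean has error $\tilde O(\gamma\sqrt B)$. They also show that non-adaptive single-copy algorithms must have worst-case error $\tilde\Omega(\gamma\min\{\sqrt M,\sqrt d\})$ in dimension $d$, even with unlimited copies. They point out the contrast between the two approaches and suggest combining them.

Can one have arbitrary precision against arbitrary faults, at the noiseless copy complexity? We show that one can, if a single layer of single-qubit operations is trusted and hidden. Our adversary knows less than that of [ABC+25], since it does not see this layer. It can do more, since it receives the qubits themselves and controls everything that happens to them afterwards.

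### 1.1 Adversarial device model for single-copy shadow tomography

The learner has $n$ independent copies of an $N$-qubit state $\rho$, where $N\ge2$ and $d=2^N$. It wants estimates $E_i$ with $|E_i-\operatorname{Tr}[O_i\rho]|\le\varepsilon$ for fixed Hermitian matrices $O_1,\dots,O_M$.

**The learner.** A protocol has $R$ rounds. Each round uses $N$ designated data wires and possibly further wires. The learner places either a copy of $\rho$ or $|0^N\rangle$ on the data wires, and $|0\rangle$ on the others. We call these *data rounds* and *decoy rounds*, respectively. It then applies a single-qubit gate to each wire and hands the wires to the device. These operations are exact, and the learner's random choices are secret.

**The device.** An honest device applies a public circuit $\mathcal C$ in each round, measures in the computational basis and reports the outcome. A general device is an arbitrary joint POVM on the wires of all $R$ rounds, which reports one string per round. It may depend on $\rho$, the observables and the protocol.

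**Definition 1.1 ($\gamma$-faulty device).** Give the device the states $\mathcal C^\dagger|x_1\rangle,\dots,\mathcal C^\dagger|x_R\rangle$ for uniformly random strings $x_t$. Let $W$ count the rounds in which its report differs from $x_t$. The device is *$\gamma$-faulty* if

$$\Pr[W\ge(\gamma+u)R]\le e^{-2u^2R}\qquad\text{for all }u>0.$$

The definition covers each of the following:

- an adversary who sees all honest outcomes and then rewrites $\gamma R$ of them;
- arbitrary faults that strike each round independently with probability at most $\gamma$;
- a joint channel before the honest measurement whose Kraus operators are sums of terms, each acting on at most $\gamma R$ rounds.

### 1.2 Results

Throughout, let $\kappa=1-4\gamma/3$. The output $\bot$ means that an estimate is withheld.

**Theorem 1.2.** *Let $0\le\gamma<3/4$, $0<\varepsilon\le\sqrt B$ and $0<\delta<1$. In the model of Section 1.1 there is a non-adaptive protocol with*

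$$n=O\!\left(\frac{B\log(2M/\delta)}{\kappa^2\varepsilon^2}\right)$$

*copies and $2n$ rounds such that, for every $\rho$ and all observables with $\|O_i\|_{\rm HS}^2\le B$:*

1. *For every device, with probability at least $1-\delta$, each $E_i$ is either $\bot$ or $\varepsilon$-accurate.*
2. *For every $\gamma$-faulty device, with probability at least $1-\delta$, all the $E_i$ are $\varepsilon$-accurate numbers.*

*The data are collected without reference to the observables. All gates are Clifford. The circuit $\mathcal C$ has $O(N\log^2N)$ gates and input qubits, and an honest device needs to hold only $4N+3$ qubits at a time.*

For fixed $\gamma$, this is the rate that [HKP20] achieves without noise. That paper also shows the rate to be optimal for non-adaptive single-copy measurements chosen without knowledge of the observables, when $\log M$ is at most a small multiple of $d$.

**Corollary 1.3.** *In the same model, against any $\gamma$-faulty device with $\gamma<3/4$, a state of rank at most $r$ can be learned to trace distance $\varepsilon\in(0,1)$ with probability $1-\delta$ from $O\big(r^2(d+\log(1/\delta))/(\kappa^2\varepsilon^2)\big)$ copies.*

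Non-adaptive single-copy tomography needs $\Omega(dr^2/\varepsilon^2)$ copies even without noise [LN22].

Our lower bounds show that the threshold is exact, that decoys are needed, and that the Hilbert–Schmidt norm cannot be replaced by the operator norm.

**Theorem 1.4.** *The following hold for every protocol in the model of Section 1.1, even an adaptive one, that works for all states and all $\gamma$-faulty devices. In (a) and (b), the observable is $|0^N\rangle\langle0^N|$.*

*(a) If $\gamma\ge3/4$, error below $1/2$ cannot be guaranteed with probability above $1/2$. If $\gamma<3/4$ and $\varepsilon,\delta\le1/8$, then $\Omega(\log(1/\delta)/(\kappa^2\varepsilon^2))$ copies are necessary.*

*(b) Without decoy rounds, error below $\gamma/3$ cannot be guaranteed with probability above $1/2$.*

*(c) For even $N$ and $0<\gamma\le1$, there is a single observable of operator norm $1$ for which error $\gamma/3$ with probability $2/3$ requires $\Omega(\sqrt d)$ rounds.*

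Secrecy is needed too. A device that is told the learner's choices can measure honestly and then corrupt the data rounds as in [ABC+25]. Their lower bound for non-adaptive protocols then applies.

### 1.3 Related works

**Adversarial corruption.** The outcome-corruption model was introduced for state learning and testing in [ABCL25] and extended to shadow tomography in [ABC+25]. In both works the error stays bounded away from zero as $n\to\infty$.

**Calibrated shadows.** Known or calibrated noise is inverted in [CYZF21, KG22]. A local Clifford twirl leaves one damping factor for each set of qubits, and these factors can be measured on $|0^N\rangle$ [ESM+07, CYZF21]. We use this idea. The work [BHRK25] bounds the bias under gate-dependent noise that is stationary and Markovian, and shows that calibration can increase it.

**Verification.** Trusting only single-qubit operations is familiar from blind computation [BFK09, FK17] and accreditation [FKD19]. From this literature we take the Pauli one-time pad, the programming of gates by ancilla states, and the hiding of test rounds among useful rounds [LMKO21].

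The closest cryptographic results concern the output of a computation specified by the client. Verifiable blind observable estimation [YKO25] is sound against a malicious server, but the fraction of failed tests it tolerates must be smaller than the target error. A sequel [YKO26] combines trap statistics with probabilistic error cancellation. Our input is an unknown, unencoded state, and we guarantee success for every attack below a fixed rate.

If nothing is trusted, self-testing identifies a shadow only up to local operations and transpositions [Cha27]. This does not determine the fidelity with a fixed target.

**Shallow shadows.** Short-range random circuits are used for shadows in [BHH+24, SHH25]. Our ensemble is a variant of the two-layer construction of [SHH25]. We change the overlaps so that the exactly unbiased estimator has a Hilbert–Schmidt variance bound.

## 2 Technical overview

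### 2.1 Failure of calibration under adversarial noise

A secret random Pauli operator turns any attack into a pattern of flipped output bits that is independent of the input state. We would like to measure the effect of these flips on decoys and undo it on the data.

The two kinds of rounds call for different measurements. Data rounds need an entangled basis. Decoys are most informative in their own product basis, where one shot tests $2^N$ Pauli operators. A device that is asked to run two different circuits can attack one and spare the other.

Hiding the circuit does not by itself solve this. A fault halfway through a scrambling circuit acts on the input as an error of high weight. The same fault in a hidden identity circuit has weight one. We need the *effect* of each fault to be independent of the program.

### 2.2 Our algorithm

Our device always performs the same stabilizer measurement. It acts on a main register, an auxiliary register and a collection of *selector* qubits. Preparing the selectors in $X$ or $Y$ eigenstates determines the basis in which the main register is measured.

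Many selector strings give the same basis, and the learner picks one at random. The reported value of a Pauli operator $P$ involves only some of the selectors. The central lemma says that any two short-range bases that contain $P$ can be turned into each other by changing only the *other* selectors. Hence every fault damps $P$ by the same average factor in both bases.

After a local Clifford twirl, this factor depends only on the support $S$ of $P$. Each decoy gives a $\pm1$-valued unbiased estimate of all the factors at once. Dividing by factors of size $\Omega(\kappa)$ increases a Hilbert–Schmidt norm by only $O(1/\kappa)$.

A faulty round could have factor $-1$, which would limit us to $\gamma<1/2$. However, a Pauli operator of even weight commutes with its two images under $X\to Y\to Z\to X$, and the three multiply to $\pm I$. A fault cannot flip all three signs, so the average factor is at least $-1/3$. We attach reference qubits so that only such supports are used. The overall factor is then at least $(1-\gamma)-\gamma/3=\kappa$.

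### 2.3 Lower bound

All our attacks commute with the secret layer, so secrecy does not help against them. Depolarizing one wire gives the threshold. Two channels of Werner–Holevo type [WH02] give Theorem 1.4(c). They act almost identically on product states but very differently on entangled ones.

## 3 Practical implications

The protocol needs no model of drift, crosstalk or memory in the entangling gates and readout. Noise that follows the secret layer and does not depend on it counts as part of the device. If the assumed fault rate is too optimistic, estimates may be withheld, but those that are released remain accurate with high probability.

There are also limits. Errors in preparing the decoys and reference qubits are not covered, and neither is noise that depends on the secret gates. The rate $\gamma$ refers to a whole round. Choosing the secrets and decoding take $\operatorname{poly}(N)$ time per round, but evaluating the estimator for general observables takes $\operatorname{poly}(d,M,n)$ time. We have not optimized constants or run experiments.

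## 4 Preliminaries

### 4.1 Pauli operators and sectors

Label the Hermitian Pauli strings on $K$ qubits as $P_a$ with $a\in\mathbb F_2^{2K}$. Write $a=a^x+a^z$ for the splitting into an $X$ part and a $Z$ part. Let $J$ exchange the two bits of each qubit, and put $\langle a,b\rangle=a^TJb$. Then $P_a$ and $P_b$ commute exactly when $\langle a,b\rangle=0$.

For an operator $A$ and a set $S$ of qubits, the *sector* $A_S$ is the part of the Pauli expansion of $A$ with support exactly $S$. Sectors are orthogonal. For a set $I$ of qubits, with $d_I=2^{|I|}$,

$$\|\operatorname{Tr}_IA\|_{\rm HS}^2=d_I\sum_{S\cap I=\emptyset}\|A_S\|_{\rm HS}^2.\tag{1}$$

We identify bit strings with subsets.

### 4.2 Stabilizer bases

A *Lagrangian* is a $K$-dimensional subspace $L\subset\mathbb F_2^{2K}$ on which $\langle\cdot,\cdot\rangle$ vanishes. The operators $P_a$ with $a\in L$ have a unique joint eigenbasis, which we call the basis $L$. For each of its vectors $\psi$,

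$$|\psi\rangle\langle\psi|=2^{-K}\sum_{a\in L}\langle\psi|P_a|\psi\rangle P_a.\tag{2}$$

Place the qubits on a line. A linear map on $\mathbb F_2^{2K}$ has *range at most $\ell$* if its matrix entries vanish between qubits at distance more than $\ell$. A Lagrangian $L$ has range at most $\ell$ if it is the kernel of a projection $\Pi_L$ of range at most $\ell$ whose image is Lagrangian. We fix one such projection for each $L$.

Suppose that $L$ is measured by applying a Clifford unitary with symplectic matrix $U$ and reading out in the computational basis. Then we may take $\Pi_La=U^{-1}((Ua)^x)$. Product bases therefore have range $0$. Single-qubit Clifford gates do not change the range.

### 4.3 Clifford moments

The Clifford group is a unitary 3-design [Web16, Zhu17]. We use two consequences.

- Averaging over conjugation by $U^{\otimes3}$ is the orthogonal projection onto the span of the six operators that permute the three copies.
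- A uniformly random stabilizer state in dimension $D$ has third moment $\sum_{\pi\in S_3}\pi/(D(D+1)(D+2))$.

## 5 Lower bound

We prove Theorem 1.4. Each device below applies a fault independently in each round, with probability at most $\gamma$, and then measures honestly. It is $\gamma$-faulty by Hoeffding's inequality.

### 5.1 The threshold and the need for decoys

Let $\mathcal D_\gamma$ apply each of $X,Y,Z$ to the first data wire with probability $\gamma/3$. This channel multiplies the Bloch vector by $\kappa$ and commutes with single-qubit gates. So the transcript for $\rho$ with this device has the same law as the transcript for $\mathcal D_\gamma(\rho)$ with an honest device.

*Proof of (a).* The channel $\mathcal D_{3/4}$ maps $|0^N\rangle$ and $|10^{N-1}\rangle$ to the same state. Their target values are $1$ and $0$, which proves the first claim.

For the second, take $\rho_\pm=\operatorname{diag}(\frac12\pm2\varepsilon,\frac12\mp2\varepsilon)\otimes|0^{N-1}\rangle\langle0^{N-1}|$. A successful protocol distinguishes $n$ copies of $\mathcal D_\gamma(\rho_+)$ from $n$ copies of $\mathcal D_\gamma(\rho_-)$. These are classical coins with parameters $\frac12\pm2\kappa\varepsilon$, whose relative entropy is $O(\kappa^2\varepsilon^2)$. By the Bretagnolle–Huber inequality, the total relative entropy must be at least $\ln(1/(4\delta))$. ∎

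*Proof of (b).* The states $\rho=|0^N\rangle\langle0^N|$ and $\mathcal D_\gamma(\rho)$ have target values $1$ and $1-2\gamma/3$. Without decoy rounds, the first with the depolarizing device and the second with the honest device give the same transcript law. ∎

The identification with an honest device above concerns the data rounds. In (a), decoy rounds are also depolarized, but they do not involve $\rho$ and can be simulated without any copies.

### 5.2 Observables of bounded operator norm

*Proof of (c).* Let $N=2k$ and $D=2^k$. On the first $k$ data wires define

$$\Theta(A)=Y^{\otimes k}A^TY^{\otimes k},\qquad \mathcal E_\pm(A)=\frac{\operatorname{Tr}[A]\,I\pm\Theta(A)/2}{D\pm1/2},\qquad \Lambda_\pm=(1-\gamma)\,\mathrm{id}+\gamma\mathcal E_\pm.$$

Let $\Phi$ be the maximally entangled state between the two halves of the data wires, and let $O=D(\Theta\otimes\mathrm{id})(\Phi)$. This is a unitary conjugate of the swap, so $O^2=I$ and $\operatorname{Tr}O=D$. The Choi matrices of $\mathcal E_\pm$ are proportional to $I\pm O/2$, so both maps are channels. The channels $\Lambda_\pm$ commute with each other and with conjugation by single-qubit unitaries.

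In scenario $\pm$, the device applies $\Lambda_\pm$ and the unknown state is $(\Lambda_\mp\otimes\mathrm{id})(\Phi)$. Data rounds have the same law in both scenarios. The target values differ by

$$\gamma\left(\frac{1+D/2}{D+1/2}-\frac{1-D/2}{D-1/2}\right)=\gamma\,\frac{D^2-1}{D^2-1/4}\ge\frac{4\gamma}5.$$

In a decoy round, the first $k$ wires carry a pure product state $\phi$. The state $\mathcal E_\pm(\phi)$ puts weight $p_\pm$ on the pure state $\Theta(\phi)$ and is uniform on its orthogonal complement, where $p_+=3/(2D+1)$ and $p_-=1/(2D-1)$. The relative entropy between these two states is at most $p_+\ln(p_+/p_-)\le2/D$.

By convexity, data processing and the chain rule, the two transcripts have relative entropy at most $2\gamma R/D$. An estimate with error $\gamma/3$ identifies the scenario. Pinsker's inequality then gives $2\gamma R/D\ge2/9$, so $R\ge\sqrt d/9$. ∎

## 6 Shadow tomography algorithm

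Call a set of qubits *paired* if it is a disjoint union of pairs $\{i,j\}$ with $|i-j|\le2$. The following reduction is the core of the proof.

**Theorem 6.1 (Basis-independent noise).** *For all $K\ge1$ and $\ell\ge2$ there is a Clifford circuit $\mathcal C$ with $O(K\ell^2)$ gates and the following property. Suppose that in rounds $t=1,\dots,R$ the learner runs Algorithm 1 below on $K$-qubit states $\omega_t$ and bases $L_t$ of range at most $\ell$, chosen non-adaptively.*

*For every device there are random functions $f_t:2^{[K]}\to[-1,1]$ whose joint law depends only on the device. Given these functions and the pairs $(\omega_t,L_t)$, the outputs are independent, and round $t$ outputs the vector $\psi$ of $L_t$ with probability*

$$\sum_Sf_t(S)\,\langle\psi|(\omega_t)_S|\psi\rangle.\tag{3}$$

*Moreover, $f_t(S)\ge-1/3$ for every paired $S$. The function $f_t$ is identically $1$ in all but at most $W$ rounds, where $W$ has the law in Definition 1.1.*

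### 6.1 A programmable measurement

Let $\mathcal V$ be the set of nonzero $v\in\mathbb F_2^{2K}$ that have at most three nonzero bits and are supported within $3\ell$ consecutive qubits. Then $|\mathcal V|=O(K\ell^2)$. Define $T_va=\langle v,a\rangle v$ and $\mathcal V(a)=\{v\in\mathcal V:\langle v,a\rangle=1\}$. A linear map $T$ is *self-adjoint* if $\langle Ta,b\rangle=\langle a,Tb\rangle$ for all $a,b$.

**Lemma 6.2.** *If $T$ is self-adjoint, has range at most $\ell$ and satisfies $Ta=0$, then $T$ is a sum of maps $T_v$ with $v\in\mathcal V\setminus\mathcal V(a)$.*

*Proof.* Write $T=QJ$ and $u=Ja$. Then $Q$ is symmetric and $Qu=0$. We must write $Q$ as a sum of matrices $vv^T$ with $v\in\mathcal V$ and $v\cdot u=0$. Cut the line into segments of $\ell$ qubits, so that $Q$ is block tridiagonal.

We first split $Q$ into symmetric pieces that annihilate $u$ and are each supported on three consecutive segments. Suppose that $Q$ is supported on segments $j,j+1,\dots$. Let $Q_0$ consist of its entries in the rows or columns of segment $j$. The vector $w=Q_0u$ is supported on segment $j+1$.

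If $w=0$, put $Q_1=0$. Otherwise, the identity $w=(Q+Q_0)u$ shows that $u$ has a nonzero coordinate in segment $j+1$ or $j+2$. Let $y$ be the unit vector of that coordinate, and put

$$Q_1=wy^T+yw^T+(w\cdot u)\,yy^T.$$

In both cases $Q_1u=w$, so $Q_0+Q_1$ is a piece of the required kind. The remainder $Q+Q_0+Q_1$ is symmetric and block tridiagonal, annihilates $u$, and is supported on segments $j+1,j+2,\dots$. Induction completes the splitting.

Now let $Q'$ be one piece. Like any symmetric matrix, it is a sum of matrices $vv^T$, where each $v$ lies in its window and has at most two nonzero bits. If $u$ vanishes on the window, we are done.

Otherwise, choose a unit vector $y$ in the window with $y\cdot u=1$, and set $H=I+yu^T$. Since $Q'u=0$, we have $HQ'H^T=Q'$. We may therefore replace each $v$ by $Hv=v+(v\cdot u)y$. This vector lies in the window, has at most three nonzero bits, and is orthogonal to $u$. ∎

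**The circuit.** There is a main register of $K$ qubits, an auxiliary register of $K$ qubits, and a selector qubit for each $v\in\mathcal V$. For each $v$, the circuit flips selector $v$ conditioned on $P_v\otimes P_v=-1$ on the two registers. This takes at most six two-qubit Clifford gates, and these conditional flips commute. The circuit then measures the selectors and the auxiliary register in the $Z$ basis, and the main register in the $X$ basis. Selectors can be received and measured one at a time.

In the Heisenberg picture, the circuit measures the commuting operators

$$\Gamma_v=P_v\otimes P_v\otimes Z_v,\qquad \Delta_a=P_{a^x}\otimes P_{a^z}\otimes\prod_{v\in\mathcal V(a)}X_v.$$

**The programs.** A projection $\Pi$ with Lagrangian kernel and image satisfies $\langle\Pi a,b\rangle+\langle a,\Pi b\rangle=\langle a,b\rangle$. Both $\Pi_L$ and $a\mapsto a^z$ are such projections. Hence $T_La=a^z+\Pi_La$ defines a self-adjoint map of range at most $\ell$. The set of *programs* for $L$ is

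$$\Sigma(L)=\Big\{s\in\mathbb F_2^{\mathcal V}:\ \sum_vs_vT_v=T_L\Big\}.$$

It is nonempty by Lemma 6.2 with $a=0$, and it can be sampled uniformly by linear algebra.

Let $\sigma^0=X$ and $\sigma^1=Y$. For $a\in L$ and $s\in\Sigma(L)$ we have $\sum_{v\in\mathcal V(a)}s_vv=T_La=a^z$. Therefore

$$\Delta_a\prod_{v\in\mathcal V(a)}\Gamma_v^{s_v}=\pm\tilde P_{a,s},\qquad\text{where}\quad\tilde P_{a,s}=P_a\otimes I\otimes\prod_{v\in\mathcal V(a)}\sigma_v^{s_v}.\tag{4}$$

Every outcome string thus assigns an eigenvalue to each $\tilde P_{a,s}$ with $a\in L$. These operators have the same multiplication table as the $P_a$, so the eigenvalues specify a vector of the basis $L$.

**Lemma 6.3.** *Fix $a$, and draw $s$ uniformly from $\Sigma(L)$. The law of $\tilde P_{a,s}$ is the same for every Lagrangian $L\ni a$ of range at most $\ell$.*

*Proof.* If $a\in L\cap L'$, then $T_L+T_{L'}$ annihilates $a$. By Lemma 6.2 it equals $\sum_vs'_vT_v$ for some $s'$ that vanishes on $\mathcal V(a)$. The map $s\mapsto s+s'$ is a bijection from $\Sigma(L)$ to $\Sigma(L')$ that leaves $\tilde P_{a,s}$ unchanged. ∎

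> **Algorithm 1: one round, with state $\omega$ and basis $L$**
>
> 1. Draw a product $V$ of independent uniform single-qubit Clifford gates. Let $VL$ be the rotated basis, and draw $s$ uniformly from $\Sigma(VL)$.
> 2. Put $V\omega V^\dagger$ in the main register and $|0^K\rangle$ in the auxiliary register. Put each selector $v$ in the $+1$ eigenstate of $\sigma^{s_v}$.
> 3. Apply a uniformly random Pauli operator $P$ to all the wires, and hand them to the device.
> 4. Write $\mathcal CP\mathcal C^\dagger\propto X^hZ^{h'}$, and add $h$ to the reported string.
> 5. Use (4) to decode a vector of the basis $VL$. Output its image under $V^\dagger$.

The gates in steps 2 and 3 together form one layer of single-qubit Clifford gates.

*Proof of Theorem 6.1.* We begin with the standard twirling argument [FK17, BMT22], applied to all rounds jointly. Conjugate everything by the honest circuits. Let $\{F_y\}$ be the device's POVM, and let $\zeta$ be the joint state before step 3.

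The strings $h$ and $h'$ are independent and uniform. Averaging over $h'$ removes the off-diagonal entries of $\zeta$. The corrected report therefore equals $o$ with probability

$$\sum_x\langle x|\zeta|x\rangle\,\mathbb E_h\langle x+h|F_{o+h}|x+h\rangle=\sum_x\langle x|\zeta|x\rangle\,\nu(o+x),$$

where $\nu(e)=\mathbb E_h\langle h|F_{h+e}|h\rangle$. So the corrected report is distributed as the honest outcome plus a string $e=(e_1,\dots,e_R)\sim\nu$. This string is independent of the honest outcome and of the choices made before step 3. The number of nonzero $e_t$ has the law of $W$. Given $e$, the rounds are independent.

Fix a round, and write $e$ for its part of the string. Adding $e$ multiplies the eigenvalue of each measured operator $A$ by a sign $\chi_e(A)$. This sign is multiplicative in $A$ and satisfies $\chi_e(-A)=\chi_e(A)$. Define

$$\varphi_e(a)=\mathbb E_{s\sim\Sigma(L)}\,\chi_e(\tilde P_{a,s}),$$

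using any $L\ni a$ of range at most $\ell$. Such an $L$ exists because $a$ lies in a product basis. By Lemma 6.3, the choice of $L$ does not matter. Let $f(S)$ be the average of $\varphi_e(a)$ over all $a$ with support $S$. Then $|f|\le1$, and $f\equiv1$ if $e=0$.

The selectors are prepared in $+1$ eigenstates. So for every $s$, the honest value of $\tilde P_{a,s}$ has the same mean as $P_a$ on the main register. Conjugation by $V$ sends a Pauli label to a uniform label with the same support. Hence, for $a\in L$, the output $\psi$ satisfies

$$\mathbb E\langle\psi|P_a|\psi\rangle=f(\operatorname{supp}a)\operatorname{Tr}[P_a\omega].\tag{5}$$

By (2), these means determine the law of $\psi$, and they give (3).

Finally, let $S$ be paired and let $a$ have support $S$. Obtain $a'$ and $a''$ by applying the cycle $X\to Y\to Z\to X$ once and twice on every qubit. Then $a+a'+a''=0$.

On each pair of $S$, the restrictions of $a$ and $a'$ span a two-qubit Lagrangian. Take the direct sum of these, together with $Z$ on the remaining qubits. This is a Lagrangian of range at most $2$ that contains $a,a',a''$. For each of its programs, the three corresponding signs $\chi_e$ multiply to $1$, so their sum is at least $-1$. Thus $\varphi_e(a)+\varphi_e(a')+\varphi_e(a'')\ge-1$. Averaging over $a$ gives $f(S)\ge-1/3$. ∎

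### 6.2 Bounded second moment

We next construct a random short-range basis on the $N$ data qubits. Let $\xi=\lceil\log_2N\rceil+9$ and $q=2^\xi$.

Split the qubits into $m$ consecutive *blocks* with sizes in $[4\xi,8\xi)$, or into a single block if $N<8\xi$. Form a second partition into *cells*. Each boundary between blocks has a cell that contains $\xi$ qubits from either side. The rest of each block is its interior cell, which holds at least half of the block's qubits.

Apply independent uniform Clifford unitaries first to the blocks and then to the cells, and measure in the computational basis. Call the resulting basis $\mathcal L$. It has range $O(\log N)$. By the invariance of the first layer, $\Pr[a\in\mathcal L]$ depends only on $S=\operatorname{supp}a$. Denote it by $p_S$.

**Lemma 6.4.** *Let $\rho'=\sum_Sf(S)\rho_S$ with $|f|\le1$. Suppose that, given $\mathcal L$, its vector $\psi$ occurs with probability $\langle\psi|\rho'|\psi\rangle$. For every Hermitian $A$, the operator $A'=\sum_SA_S/p_S$ satisfies*

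$$\mathbb E\langle\psi|A'|\psi\rangle^2\le68\,\|A\|_{\rm HS}^2.$$

*Proof. Partial traces.* On a cell $c$ of dimension $D_c$, a non-identity Pauli operator becomes diagonal with probability $1/(D_c+1)$. Let $I$ be a union of blocks disjoint from $S$. After the first layer, a Pauli operator with support $S$ is still the identity on the interior cells of $I$. Their total dimension is at least $\sqrt{d_I}$. Since $\prod_c(1+1/D_c)\le2$, we get $p_S\ge\sqrt{d_I}/(2d)$. By (1), every union of blocks $I$ satisfies

$$\|\operatorname{Tr}_IA'\|_{\rm HS}\le2d\,\|A\|_{\rm HS},\qquad\|\operatorname{Tr}_I\rho'\|_{\rm HS}\le\|\operatorname{Tr}_I\rho\|_{\rm HS}\le1.\tag{6}$$

*Third moment.* Let $\phi$ be a uniformly random vector of $\mathcal L$. We claim that

$$\mathbb E\,|\phi\rangle\langle\phi|^{\otimes3}=d^{-3}\sum_{\tau\in S_3^m}w(\tau)\,\tau_1\otimes\dots\otimes\tau_m,\qquad\sum_\tau|w(\tau)|\le17,\tag{7}$$

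where $\tau_j$ permutes the three copies of block $j$.

Run the circuit backwards. The cell layer produces the sum over all assignments of one permutation to each cell, with a common coefficient at most $d^{-3}$. Now twirl one block. If the cells that meet it carry the same permutation, the twirl changes nothing.

Otherwise, the block consists of two or three pieces of dimension at least $q$, and their permutations are not all equal. Let $D$ be the dimension of the block. The coefficients $w\in\mathbb R^6$ of the twirled operator solve $Gw=b$. Here $G_{\pi\pi'}=D^{-3}\operatorname{Tr}[\pi^\dagger\pi']$, and $b_\pi$ is the similarly normalized overlap of the operator with $\pi$. Each $\pi$ disagrees with at least one piece, so $0\le b_\pi\le1/q$. The matrix $G$ has unit diagonal, and its off-diagonal column sums are at most $5/D\le1/2$. Hence $\|w\|_1\le12/q$.

Sum over the assignments from left to right. The first cell has six choices. Given the permutation on its leftmost cell, each block has one constant assignment and at most 35 others. The total weight is at most $6(1+420/q)^m\le6e<17$, which proves (7).

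*Contraction.* The second moment equals

$$d\operatorname{Tr}\big[(\rho'\otimes A'\otimes A')\;\mathbb E|\phi\rangle\langle\phi|^{\otimes3}\big].$$

Consider one term $\tau$ of (7). For $i=1,2,3$, trace the $i$th operator over the blocks whose permutation fixes $i$. Every remaining index joins two different operators. Grouping indices, the term has the form $\operatorname{Tr}[M_1M_2M_3]$, where $M_i$ is a rearrangement of the entries of the $i$th partial trace. Its absolute value is at most $\prod_i\|M_i\|_{\rm HS}$, and this is at most $4d^2\|A\|_{\rm HS}^2$ by (6). The total is at most $d\cdot d^{-3}\cdot17\cdot4d^2\|A\|_{\rm HS}^2$. ∎

### 6.3 Proof of Theorem 1.2

Take $K=2N+1$. The even positions of the main register are the data wires. The odd positions hold *reference* qubits in the state $|0\rangle$. Choose $\ell=O(\log N)$ large enough for the basis that is $\mathcal L$ on the data and computational on the references. The circuit then has $O(N\log^2N)$ gates and needs $2K+1=4N+3$ qubits at a time.

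For a set $S$ of data qubits, let $\hat S$ consist of $S$ and all the references, with position 1 removed if this is needed to make $|\hat S|$ even. Consecutive elements of $\hat S$ are at distance at most 2, so $\hat S$ is paired. Set

$$\lambda=\ln\frac{5M}\delta,\qquad n=\left\lceil\frac{3\cdot10^5\,B\lambda}{\kappa^2\varepsilon^2}\right\rceil,\qquad\beta=\frac{2176\,B}{\kappa^2}.$$

> **Algorithm 2: shadow tomography with an adversarial device**
>
> For $t=1,\dots,n$, a secret fair coin makes one of the rounds $2t-1$ and $2t$ a data round and the other a decoy.
>
> - *Data round.* Run Algorithm 1 on $\rho$ together with the references. Use a fresh basis $\mathcal L$ on the data and the computational basis on the references. Record the data vector $\psi_t$ and the reference bits $z_t$.
> - *Decoy round.* Run Algorithm 1 on $|0^K\rangle$ with the computational basis. Record the string $x_t$.
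>
> Put $g_S=\frac1n\sum_t(-1)^{|x_t\cap\hat S|}$ and $\mathcal G=\{S:g_S\ge\kappa/4\}$. For each observable $O$:
>
> 1. If $\|\sum_{S\notin\mathcal G}O_S\|_{\rm HS}>\varepsilon/3$, output $\bot$.
> 2. Otherwise compute
> $$Y_t=\sum_{S\in\mathcal G}(-1)^{|z_t\cap\hat S|}\,\frac{\langle\psi_t|O_S|\psi_t\rangle}{p_S\,g_S}.$$
> Clip each $Y_t$ to the interval $[-6\beta/\varepsilon,\,6\beta/\varepsilon]$, and output the mean.

Fix an observable $O$. Condition on the functions $f_1,\dots,f_{2n}$ of Theorem 6.1, which are independent of the coins and of the bases.

**Calibration.** Let $\bar f_S$ be the average of $f_t(\hat S)$ over all $2n$ rounds, and let $F_S$ be its average over the data rounds. Each of the vectors $F$ and $g$ is an average of $n$ independent vectors with entries in $[-1,1]$. Both have mean $\bar f$, by the fairness of the coins and, for $g$, by (5).

Define the seminorm $\|h\|_O^2=\sum_S\|O_S\|_{\rm HS}^2h_S^2$. Then $\mathbb E\|g-\bar f\|_O\le\sqrt{B/n}$. Changing one summand moves this seminorm by at most $2\sqrt B/n$. The same holds for $F$. By McDiarmid's inequality, with probability at least $1-2e^{-\lambda}$,

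$$\max\{\|g-\bar f\|_O,\ \|F-\bar f\|_O\}\le\sqrt{B/n}\,\big(1+\sqrt{2\lambda}\big)\le\frac{\kappa\varepsilon}{100}.\tag{8}$$

**Bias.** Condition also on the coins and the decoy outcomes. This fixes $F$ and $g$, while the data rounds remain independent.

For a data Pauli operator $P_a$ with support $S$, apply (5) to $P_a$ times $Z$ on the references in $\hat S$. If $a\notin\mathcal L$, then $\langle\psi_t|P_a|\psi_t\rangle=0$. Averaging over $\mathcal L$ thus gives a factor $p_S$, and

$$\mu:=\frac1n\sum_t\mathbb EY_t=\sum_{S\in\mathcal G}\frac{F_S}{g_S}\operatorname{Tr}[O_S\rho].$$

Suppose that (8) holds and that the output is not $\bot$. Since $\|\rho\|_{\rm HS}\le1$, Cauchy–Schwarz gives

$$|\mu-\operatorname{Tr}[O\rho]|\le\frac\varepsilon3+\frac4\kappa\|F-g\|_O\le\frac{2\varepsilon}3.\tag{9}$$

**Fluctuation.** Let $A=\sum_{S\in\mathcal G}O_S/g_S$, so that $\|A\|_{\rm HS}^2\le16B/\kappa^2$. The sign $(-1)^{|z_t\cap\hat S|}$ depends on $S$ only through the parity of $|S|$. In the notation of Lemma 6.4, it follows that

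$$Y_t^2\le2\langle\psi_t|A'_{\rm even}|\psi_t\rangle^2+2\langle\psi_t|A'_{\rm odd}|\psi_t\rangle^2,$$

where the subscripts collect the sectors of even and odd size. Summing (3) over $z_t$ shows that $\psi_t$ has a law of the form required by that lemma. Hence $\mathbb EY_t^2\le136\|A\|_{\rm HS}^2\le\beta$.

Clipping at $6\beta/\varepsilon$ therefore changes each mean by at most $\varepsilon/6$. By Bernstein's inequality, the clipped average deviates from its mean by more than $\varepsilon/6$ with probability at most

$$2\exp\!\left(-\frac{n\varepsilon^2}{120\beta}\right)\le2e^{-\lambda}.$$

Together with (9), this shows that the output is $\bot$ or $\varepsilon$-accurate, except with probability $4e^{-\lambda}$. A union bound over the observables proves part 1.

**No estimate is withheld.** Suppose now that the device is $\gamma$-faulty. Then $W/(2n)\le\gamma+3\kappa/8$, except with probability $e^{-9\kappa^2n/16}\le e^{-\lambda}$. Every $\hat S$ is paired, so on this event Theorem 6.1 gives

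$$\bar f_S\ge1-\frac43\cdot\frac W{2n}\ge\frac\kappa2\qquad\text{for all }S.$$

Each $S\notin\mathcal G$ then has $|g_S-\bar f_S|\ge\kappa/4$. By (8),

$$\Big\|\sum_{S\notin\mathcal G}O_S\Big\|_{\rm HS}\le\frac4\kappa\|g-\bar f\|_O\le\frac\varepsilon{25}.$$

So the output is not $\bot$. The total failure probability is at most $(4M+1)e^{-\lambda}\le\delta$, which proves part 2. ∎

## 7 Quantum state tomography

As in [ABC+25], we pass to full tomography through a covering. A net of unit vectors is enough.

*Proof of Corollary 1.3.* The unit sphere of $\mathbb C^d$ has a $1/4$-net $\mathcal N$ of size at most $9^{2d}$. Every Hermitian $A$ satisfies $\|A\|_{\rm op}\le2\max_{u\in\mathcal N}|\langle u|A|u\rangle|$.

Apply Theorem 1.2 to the observables $|u\rangle\langle u|$ for $u\in\mathcal N$, with $B=1$ and accuracy $\alpha=\varepsilon/(4r)$. This uses the stated number of copies. Output any state $\hat\rho$ of rank at most $r$ that fits all the estimates to within $\alpha$.

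With probability at least $1-\delta$, the state $\rho$ itself fits, so such a $\hat\rho$ exists and $\|\hat\rho-\rho\|_{\rm op}\le4\alpha$. The difference has rank at most $2r$, so $\frac12\|\hat\rho-\rho\|_1\le4r\alpha=\varepsilon$. ∎

## References

[Aar18] S. Aaronson. Shadow tomography of quantum states. STOC 2018.

[ABC+25] M. Aliakbarpour, V. Braverman, N.-H. Chia, C.-Y. Lin, Y. Liu, A. Oufkir, Y.-C. Shen. Shadow tomography against adversaries. arXiv:2512.05451.

[ABCL25] M. Aliakbarpour, V. Braverman, N.-H. Chia, Y. Liu. Adversarially robust quantum state learning and testing. FOCS 2025.

[BFK09] A. Broadbent, J. Fitzsimons, E. Kashefi. Universal blind quantum computation. FOCS 2009.

[BHH+24] C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert, H. Pashayan. Shallow shadows: expectation estimation using low-depth random Clifford circuits. Phys. Rev. Lett. 133, 2024.

[BHRK25] R. Brieger, M. Heinrich, I. Roth, M. Kliesch. Stability of classical shadows under gate-dependent noise. Phys. Rev. Lett. 134, 2025. arXiv:2310.19947.

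[BMT22] E. van den Berg, Z. Minev, K. Temme. Model-free readout-error mitigation for quantum expectation values. Phys. Rev. A 105, 2022.

[Cha27] S. Chakrabarty. Classical shadows from untrusted devices. arXiv:2612.45182.

[CYZF21] S. Chen, W. Yu, P. Zeng, S. Flammia. Robust shadow estimation. PRX Quantum 2, 2021.

[ESM+07] J. Emerson et al. Symmetrized characterization of noisy quantum processes. Science 317, 2007.

[FK17] J. Fitzsimons, E. Kashefi. Unconditionally verifiable blind quantum computation. Phys. Rev. A 96, 2017.

[FKD19] S. Ferracin, T. Kapourniotis, A. Datta. Accrediting outputs of noisy intermediate-scale quantum computing devices. New J. Phys. 21, 2019.

[HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. Nature Physics 16, 2020.

[KG22] D. E. Koh, S. Grewal. Classical shadows with noise. Quantum 6, 2022.

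[LMKO21] D. Leichtle, L. Music, E. Kashefi, H. Ollivier. Verifying BQP computations on noisy devices with minimal overhead. PRX Quantum 2, 2021.

[LN22] A. Lowe, A. Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438.

[SHH25] T. Schuster, J. Haferkamp, H.-Y. Huang. Random unitaries in extremely low depth. Science 389, 2025.

[Web16] Z. Webb. The Clifford group forms a unitary 3-design. Quantum Inf. Comput. 16, 2016.

[WH02] R. Werner, A. Holevo. Counterexample to an additivity conjecture for output purity of quantum channels. J. Math. Phys. 43, 2002.

[YKO25] B. Yang, E. Kashefi, H. Ollivier. Verifiable blind observable estimation. arXiv:2510.08548.

[YKO26] B. Yang, E. Kashefi, H. Ollivier. Verifiable blind probabilistic error cancellation. arXiv:2607.25704.

[Zhu17] H. Zhu. Multiqubit Clifford groups are unitary 3-designs. Phys. Rev. A 96, 2017.
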